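# Smoothing Before Projecting: Gaussian Mixture Density Estimation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wager proposed to estimate a Gaussian location mixture by $L_2$-projecting the empirical distribution onto the set of all such mixtures. We ask how many observations this approach needs in $\mathbb R^d$, when the prior is arbitrary and error is measured relative to the norm of the noise density. Projection alone is uniformly consistent exactly when $n/2^{d/2}\to\infty$, and kernel smoothing alone needs at least $e^{(1/2-o(1))d}$ observations. Smoothing with an explicit oscillating kernel and then projecting reaches any fixed accuracy with $\exp(O(d^{1/3}))$ observations, and this order is optimal. We also find the exact limit of the minimax risk when $\log n\sim\tau d^{1/3}$. It is the squared error of best uniform approximation of $e^{-r^2/4}$ by band-limited functions, with a bandwidth determined by a planar obstacle problem.

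**Keywords:** high-dimensional deconvolution, minimax risk, mixture model, obstacle problem, projection estimator.

## 1 Introduction

Suppose that we observe $n\ge2$ independent vectors

$$X_i=\mu_i+\varepsilon_i\in\mathbb R^d,\qquad \mu_i\sim G,\quad \varepsilon_i\sim\mathcal N(0,I_d),\tag{1}$$

where the noise is independent of the means and nothing is known about $G$. Let $\varphi$ be the standard normal density and $\varphi_\theta=\varphi(\cdot-\theta)$. We wish to estimate the marginal density $f_G=\int\varphi_\theta\,dG(\theta)$. We write $F_G$ for the corresponding distribution and $F_n$ for the empirical distribution.

For $d=1$, Wager [2013] treats this as a problem of projection, and his definition carries over to any dimension. Let $\mathcal E$ be the set of all $f_G$ with $G$ a sub-probability measure, and put

$$P(\psi)=\operatorname*{argmin}_{f\in\mathcal E}\big\{\|f\|^2-2\langle\psi,f\rangle\big\},\qquad \hat f_{NLP}=P(F_n).\tag{2}$$

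His first theorem says that smoothing $\psi$ at a small scale hardly changes $P(\psi)$, and he uses smoothing only as a numerical convenience. We ask whether smoothing before projecting can help statistically. In high dimension it changes the required sample size from exponential to $\exp(O(d^{1/3}))$.

To compare dimensions we need a unit of length. Throughout, we use $\langle f,g\rangle=(4\pi)^{d/2}\int fg$ and the associated norm. This does not affect $P$, and it gives

$$\langle\varphi_\theta,\varphi_{\theta'}\rangle=\gamma(|\theta-\theta'|),\qquad \gamma(r)=e^{-r^2/4}.\tag{3}$$

Thus $\mathcal E$ has diameter $\sqrt2$ in every dimension, and the estimator $0$ has worst-case risk $1$. The distance $\|f_G-f_{G'}\|$ is the maximum mean discrepancy between the priors for the Gaussian kernel (3). It detects the parts of a prior that concentrate in balls of bounded radius. A very diffuse prior has $\|f_G\|\approx0$, so accuracy in this norm does not imply accuracy in total variation. The minimax risk is

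$$R(n,d)=\inf_{\hat f}\sup_G\mathbb E_G\|\hat f-f_G\|^2,$$

with the supremum taken over all probability measures on $\mathbb R^d$.

Our results are as follows. (a) The estimator $\hat f_{NLP}$ has a sharp consistency threshold at $n\asymp2^{d/2}$. This is exponentially smaller than the sample size needed by kernel estimators or by maximum likelihood. (b) For an explicit signed kernel $K$, the estimator $P(K*F_n)$ has risk at most $\epsilon$ once $\log n$ is of order $\log(1/\epsilon)+d^{1/3}\log^{2/3}(1/\epsilon)$, and no estimator improves on this order. (c) When $(\log n)/d^{1/3}\to\tau$, the risk $R(n,d)$ converges to a limit that we identify. The limit decreases continuously from $1/4$ to $0$ as $\tau$ grows.

### 1.1 Related Methods

In fixed dimension, Kim [2014] and Kim and Guntuboyina [2022] show that the minimax risk has order $(\log n)^{d/2}/n$, with constants depending on $d$. The multivariate upper bound uses a sinc kernel, which by Proposition 2.2 is uninformative until $n$ is exponential in $d$. The multivariate lower bound construction also requires at least exponentially many observations. Nguyen et al. [2025] study least squares estimators of mixtures in fixed dimension, and Saha and Guntuboyina [2020] study maximum likelihood. Doss et al. [2023] obtain the optimal dependence on $d$ for mixtures with a fixed number of bounded means. We know of no earlier determination of the dependence on $d$ for an unrestricted prior.

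The closest work in technique concerns population recovery. Polyanskiy et al. [2017] and De et al. [2020] show that estimating the atoms of a distribution on $\{0,1\}^d$ to accuracy $\epsilon$ under bit-flip noise takes $\exp(\Theta(d^{1/3}\log^{2/3}(1/\epsilon)))$ samples. We borrow their strategy of reducing a radial functional to an extremal problem for bounded analytic functions, and the exponent $1/3$ arises for the same reason. Their bounds leave a constant factor in the exponent undetermined. Theorem 2.6 determines the risk itself, for a target that takes values in a Hilbert space. Chen et al. [2025] consider a continuous problem with noisy Fourier coefficients in place of samples, where the complexity is roughly $\exp(\sqrt d)$.

Our kernel is built with the quenching device of Carleman [1926] for analytic continuation from an arc. The estimator in Section 2.3 combines minimum distance ideas [Wolfowitz, 1957] with the central estimates of optimal recovery [see Donoho, 1994]. Its analysis uses Maurey's sampling argument [Pisier, 1981] and the fact that a few points nearly determine an enclosing ball [Bădoiu and Clarkson, 2003].

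## 2 Theoretical Results

The proofs are collected in the appendix. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We write $\mathbb H=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>0\}$.

### 2.1 Consistency of projection alone

Each observation creates a spike of height $2^{d/2}/n$ in the function $\theta\mapsto\langle F_n,\varphi_\theta\rangle$, and the projection is rewarded for placing prior mass on these spikes. They turn out to be the only obstruction to consistency.

**Theorem 2.1 (Consistency Threshold).** *Let $d\to\infty$ and $2^{d/2}/n\to\lambda\in[0,\infty]$. Then*

$$\liminf\mathbb E_{\delta_0}\|\hat f_{NLP}-\varphi\|^2\ge\min(1,\lambda)^2,\qquad \limsup\,\sup_G\mathbb E_G\|\hat f_{NLP}-f_G\|^2\le\lambda.$$

*In particular, $\hat f_{NLP}$ is uniformly consistent if and only if $n/2^{d/2}\to\infty$.*

For comparison, we record what happens to two standard methods on pure noise. These are quick consequences of formulas of Watson and Leadbetter [1963] and Lindsay [1983].

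**Proposition 2.2 (Kernels and Likelihood).** *Let $d\to\infty$ with $\limsup(\log n)/d<1/2$. If $\hat f=K*F_n$ for any deterministic kernels $K=K_{n,d}\in L_2$, or if $\hat f$ is a nonparametric maximum likelihood estimator, then $\liminf\mathbb E_{\delta_0}\|\hat f-\varphi\|^2\ge1$.*

### 2.2 Rate of convergence after smoothing

Define

$$\Lambda=\log n\cdot\min\Big\{1,\sqrt{\tfrac{\log n}{d}}\Big\},\qquad \delta=\frac{\Lambda}{6\log n},\qquad J(\zeta)=\sqrt{\zeta^2+1}-\zeta,$$

where $J$ uses the principal root on $\mathbb H$ and extends continuously to $\overline{\mathbb H}$. Put $\Phi(z)=n^{J((z-4\delta^2)/\delta)/8}$. With $z=4\delta^2+iy$, our kernel is

$$K(x)=\int_{-\delta}^{\delta}\frac{\exp\{-z|x|^2/(2-4z)\}}{\{4\pi(1-2z)\}^{d/2}}\,W(y)\,dy,\qquad W(y)=\frac{\Phi(z)}{2\pi\,\Phi(1/2)\,(1/4-z^2)}.\tag{4}$$

It is a real radial Schwartz function, formed from Gaussians with complex variances.

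**Theorem 2.3 (Smoothing and Projecting).** *For all $n\ge2$ and $d\ge1$,*

$$\sup_G\mathbb E_G\|P(K*F_n)-f_G\|^2\le Ce^{-\Lambda/96}.$$

**Theorem 2.4 (Lower Bound).** *For all $n\ge2$ and $d\ge1$, $R(n,d)\ge ce^{-C\Lambda}$.*

Let $n^*(\epsilon,d)$ be the least $n$ with $R(n,d)\le\epsilon$. For $\epsilon$ below an absolute constant, the two theorems give, uniformly in $d$,

$$\log n^*(\epsilon,d)\asymp\log(1/\epsilon)+d^{1/3}\log^{2/3}(1/\epsilon).$$

By Section 2.1, neither smoothing nor projection attains this on its own.

### 2.3 The exact minimax risk

The limit of the risk involves two extremal problems. For the first, let $\mathcal H_\sigma$ be the set of real even functions on $\mathbb R$ whose Fourier transforms lie in $C_c^\infty(-\sigma,\sigma)$, and put

$$A(\sigma)=\inf_{h\in\mathcal H_\sigma}\|\gamma-h\|_\infty.$$

For the second, let $V$ be the least nonnegative superharmonic function on $\mathbb H$ with $V(\zeta)\ge1-|\zeta|^2$, and put

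$$\kappa=\lim_{x\to+\infty}xV(x).$$

**Proposition 2.5 (The Constants).** *The limit $\kappa$ exists, and $5/(3\pi)\le\kappa\le5/8$. The function $A$ is positive, continuous and nonincreasing on $(0,\infty)$. It satisfies $A(0+)=1/2$, and $A(\sigma)\asymp e^{-\sigma^2}/\sigma$ as $\sigma\to\infty$.*

We next describe the estimator that attains the limit. Let $\mathcal B$ consist of the sets

$$\{x:|\Pi(x-\theta)|\le r,\ |x-\Pi x|\le r'\},$$

where $\Pi$ is an orthogonal projection of $\mathbb R^d$. This class includes all balls. Define

$$D(F,F')=\sup_{B\in\mathcal B}\Big|\sqrt{F(B)}-\sqrt{F'(B)}\Big|,\qquad \eta=9d\sqrt{(\log n)/n}.$$

Let $\mathcal C$ be the set of $f_G$, with $G$ a probability measure, for which $D(F_n,F_G)<\eta$. We take the center of this confidence set,

$$\hat f_{\mathcal C}=\operatorname*{argmin}_{f\in\mathcal E}\ \sup_{g\in\mathcal C}\|f-g\|,\tag{5}$$

and put $\hat f_{\mathcal C}=0$ if $\mathcal C$ is empty.

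**Theorem 2.6 (Exact Limit).** *Let $d\to\infty$ and $(\log n)/d^{1/3}\to\tau\in(0,\infty)$. Then*

$$R(n,d)\longrightarrow A(\sigma)^2,\qquad\text{where }\ \sigma^2=\sqrt2\,\kappa\,\tau^{3/2}.$$

*The worst-case risk of $\hat f_{\mathcal C}$ has the same limit.*

The number $\sigma$ is a resolution limit. The data reveal the distribution of the distance from $\mu$ to a point, or to a subspace of bounded dimension, at frequencies below $\sigma$. In the worst case they reveal nothing at higher frequencies. For large $\tau$, the limiting risk has order $\tau^{-3/2}\exp(-2\sqrt2\,\kappa\tau^{3/2})$. By monotonicity in $n$, we also get $\liminf R(n,d)\ge1/4$ whenever $\log n=o(d^{1/3})$.

## 3 Computation

Wager computes (2) by placing the prior on a grid and solving a quadratic program. Smoothing changes only the linear term of that program. The coefficient at $\theta$ becomes $n^{-1}\sum_iw(|X_i-\theta|^2/2)$, where $w$ is the one-dimensional integral (12) below.

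A grid in $\mathbb R^d$ is exponentially large, however. Our results concern sample size, and we make no claim about running time. The estimator (5) is a theoretical device, and we do not know whether an estimator of the form $P(K*F_n)$ attains the exact limit. We also have no closed form for $\kappa$.

## A Proofs

We use four standard facts.

**Gaussian integrals.** If $Z\sim\mathcal N(0,I_d)$ and $\operatorname{Re}s\ge0$, then

$$\mathbb E\,e^{-s|a+Z|^2/2}=(1+s)^{-d/2}e^{-z|a|^2/2},\qquad z=\frac s{1+s}.\tag{6}$$

Markov's inequality gives $\mathbb P(|a+Z|^2\le td)\le(et)^{d/2}$ for $0<t<1$.

**Optimality of the projection.** Write $k_\psi(\theta)=\langle\psi,\varphi_\theta\rangle$. For a finite measure or an $L_2$ function $\psi$, this function is continuous and vanishes at infinity. Vague compactness of the sub-probability measures shows that $\mathcal E$ is weakly compact and that the minimum in (2) is attained. The minimizer $\hat f=f_{\hat G}$ is unique by strict convexity.

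It satisfies $\int(k_\psi-k_{\hat f})\,d(G-\hat G)\le0$ for every sub-probability measure $G$. Hence $k_\psi-k_{\hat f}$ is maximal at $\hat G$-almost every point, and

$$\|\hat f-f_G\|^2\le\int(k_\psi-k_{f_G})\,d(\hat G-G).\tag{7}$$

**Relative deviations.** For a class of sets with shatter coefficient $\mathsf S$, each of

$$\sup_B\frac{F(B)-F_n(B)}{\sqrt{F(B)}},\qquad\sup_B\frac{F_n(B)-F(B)}{\sqrt{F_n(B)}}$$

exceeds $t$ with probability at most $4\mathsf S(2n)e^{-nt^2/4}$. This inequality is due to Vapnik and Chervonenkis; see Boucheron et al. [2005, Theorem 5.1]. Every member of $\mathcal B$ is defined by two quadratic inequalities, so $\mathsf S(2n)\le(2n+1)^{(d+1)(d+2)}$. The suprema are measurable because $\mathcal B$ has a countable pointwise dense subclass. It follows that

$$\mathbb P_G\{D(F_n,F_G)\ge\eta\}\le1/n.\tag{8}$$

Outside this event, $|F_n(B)-F_G(B)|\le\min\{2\eta,\ 2\eta\sqrt{F_G(B)}+\eta^2\}$ for every $B\in\mathcal B$.

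**Laplace transforms.** Suppose that $L$ is analytic on $\mathbb H$, real on $(0,\infty)$ and continuous on $\overline{\mathbb H}$. Suppose also that $L'$ extends continuously to $\overline{\mathbb H}\setminus\{0\}$ and that $|L|+|L'|=O(1/(1+|z|))$. By the Paley–Wiener theorem, $L$ is the Laplace transform of a real function $u$ on $(0,\infty)$. Cauchy–Schwarz and Plancherel's identity give

$$\|u\|_1^2\le\frac\pi2\int_0^\infty(1+t^2)u(t)^2\,dt=\frac14\int_{\mathbb R}\big(|L(iy)|^2+|L'(iy)|^2\big)\,dy.\tag{9}$$

***Proof of Theorem 2.1.*** Put $\lambda_d=2^{d/2}/n$ and $M(\theta)=\max_ie^{-|X_i-\theta|^2/2}$. Note that $k_{F_n}(\theta)=\lambda_d\sum_ie^{-|X_i-\theta|^2/2}$. We first show that, with probability tending to one uniformly in $G$,

$$\sup_\theta|k_{F_n}(\theta)-k_{f_G}(\theta)-\lambda_dM(\theta)|=o(1+\lambda_d).\tag{10}$$

Here we use the deviation inequality with $2\eta$ in place of $\eta$. Its failure probability then tends to zero as $d\to\infty$, even if $n$ stays bounded.

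Let $t_0=e^{-d/200}$ if $n\le2^d$, and $t_0=1$ otherwise. The function $g_\theta(x)=\min\{t_0,e^{-|x-\theta|^2/2}\}$ is an integral over $(0,t_0)$ of indicators of balls, and $\int g_\theta\,dF_G\le2^{-d/2}$. By Cauchy–Schwarz,

$$2^{d/2}\Big|\int g_\theta\,d(F_n-F_G)\Big|\le2\sqrt{e_d}+e_d,\qquad e_d=2^{d/2}t_0(2\eta)^2.$$

If $n>2^d$, then $e_d\to0$ and $\lambda_d\to0$, and nothing has been truncated. So (10) holds.

If $n\le2^d$, then $e_d=o(\lambda_d)$. Truncation changes $k_{f_G}$ by at most $2^{d/2}(e/100)^{d/2}=o(1)$. Moreover,

$$\mathbb P\Big\{\min_{i\ne j}|X_i-X_j|^2\le d/25\Big\}\le n^2(e/50)^{d/2}\le(16e/50)^{d/2}\to0.\tag{11}$$

Outside this event, at most one term of $k_{F_n}(\theta)$ is truncated. Truncation therefore changes it by $\lambda_d(M(\theta)-t_0)_+$, which proves (10).

The upper bound in the theorem follows from (7) and (10), since $0\le M\le1$ and the loss is at most $2$.

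For the lower bound, take $G=\delta_0$ and $\lambda>0$, so that eventually $n\le2^d$. With probability tending to one, (10) holds, the observations are separated as in (11), and $\min_i|X_i|^2>d/100$. Suppose that on this event $\hat f=\hat f_{NLP}$ satisfies $\|\hat f-\varphi\|\le\min(1,\lambda)-\epsilon$, for a fixed $\epsilon>0$.

Then $\langle\hat f,\varphi\rangle\ge\epsilon$, so $k_{F_n}-k_{\hat f}$ attains its maximum at some $\theta$ with $\gamma(|\theta|)\ge\epsilon$. At that point $M(\theta)=o(1)$. By (10), the maximum is at most $\|\hat f-\varphi\|+o(1+\lambda_d)$. Averaging over $\theta=X_1,\dots,X_n$ shows that it is also at least

$$\lambda_d-\Big\|\frac1n\sum_i\varphi_{X_i}\Big\|\ge\lambda_d-\big(1/n+e^{-d/100}\big)^{1/2}=\lambda_d-o(1+\lambda_d).$$

These bounds are incompatible for large $d$. The last assertion of the theorem follows by passing to subsequences. □

***Proof of Proposition 2.2.*** Put $a=e^{-|t|^2}$. At frequency $t$, a kernel estimator has mean squared error

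$$|\hat K(t)-1|^2a+|\hat K(t)|^2\,\frac{1-a}n\ \ge\ \frac{a(1-a)}{1+(n-1)a}.$$

Its risk is thus at least the expectation of $(1-a)/(1+(n-1)a)$ under $t\sim\mathcal N(0,I_d/2)$. This tends to $1$, because $|t|^2/d\to1/2$ in probability.

A likelihood maximizer $\hat f=f_{\hat G}$ satisfies $n^{-1}\sum_i\varphi_\theta(X_i)/\hat f(X_i)\le1$, with equality $\hat G$-almost everywhere. Taking $\theta=X_i$ gives $\hat f(X_i)\ge\varphi(0)/n$. Integrating the equality over $\{|\theta|\le r\}$ gives

$$\hat G\{|\theta|\le r\}\le\frac1n\sum_i\min\big\{1,\ ne^{-(|X_i|-r)_+^2/2}\big\}.$$

For each fixed $r$, the expectation of the right side tends to zero. So $\langle\hat f,\varphi\rangle\to0$ in probability, and the claim follows from $\|\hat f-\varphi\|\ge1-\langle\hat f,\varphi\rangle$. □

***Proof of Theorem 2.3.*** We have $J(\sinh t)=e^{-t}$ for $\operatorname{Re}t\ge0$ and $|\operatorname{Im}t|\le\pi/2$. Hence $|J|\le1$ on $\overline{\mathbb H}$, and $\operatorname{Re}J(iy)=0$ for $|y|\ge1$. Also $J(x)\ge1/(2x+1)$ for $x\ge0$, so $\Phi(1/2)\ge n^{\delta/16}=e^{\Lambda/96}$.

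On the line $z=4\delta^2+iy$ we have $|1/4-z^2|\ge3/16+y^2$, since $\delta\le1/6$. Therefore

$$\int_{|y|>\delta}|W|\le2e^{-\Lambda/96},\qquad\int_{|y|\le\delta}|W|\le2n^{1/8}.$$

For $T\ge0$, closing the contour to the right picks up only the pole at $1/2$, and gives $\int_{\mathbb R}e^{-zT}W(y)\,dy=e^{-T/2}$.

For $|y|\le\delta$ we have $|z|^2<2\delta^2$, so $\operatorname{Re}(1/z)>2$. The Gaussians in (4) therefore decay. Applying (6) to each of them shows that $k_{K*F_n}(\theta)=n^{-1}\sum_iw(|X_i-\theta|^2/2)$, where

$$w(u)=\int_{-\delta}^\delta(1-z)^{-d/2}e^{-su}\,W(y)\,dy,\qquad s=\frac z{1-z}.\tag{12}$$

By (6) again, the conditional mean of $w(|X_i-\theta|^2/2)$ given $\mu_i$ is $\int_{-\delta}^\delta e^{-zT}W(y)\,dy$, with $T=|\mu_i-\theta|^2/2$. Consequently

$$\sup_\theta|\mathbb E\,k_{K*F_n}(\theta)-k_{f_G}(\theta)|\le2e^{-\Lambda/96}.$$

On the segment $|y|\le\delta$,

$$|1-z|^{-d/2}\le e^{4d\delta^2}\le n^{1/9},\qquad\frac{|s|}{\operatorname{Re}s}=\frac{|z||1-z|}{4\delta^2-|z|^2}\le\frac1\delta.$$

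Thus $\int_0^\infty|w'|\le2n^{17/72}/\delta$. The identity $w(u)=-\int_0^\infty w'(t)1\{u\le t\}\,dt$ expresses $k_{K*F_n}$ through the empirical masses of balls. Outside the event in (8), we get

$$\sup_\theta|k_{K*F_n}-\mathbb E\,k_{K*F_n}|\le4\eta\,n^{17/72}/\delta\le Cd^{3/2}n^{-1/4}.$$

By (7), the risk is at most $4e^{-\Lambda/96}+Cd^{3/2}n^{-1/4}+2/n$. This proves the theorem when $n\ge d^{12}$, because $\Lambda\le\log n$. When $n<d^{12}$, both $\Lambda$ and the loss are bounded by absolute constants. □

Both lower bounds rest on the next lemma. Its weight $(1-|z|^2)^{d/4-1}$ must be kept for complex $z$ in order to get the exact constant.

**Lemma A.1.** *Let $d\ge8$. Let $\nu$ be a signed measure on $[0,\infty)$ with total mass zero and total variation at most $M$, where $M\ge1$. Put $L(z)=\int e^{-zt}d\nu(t)$ and*

$$\rho=\sup_{z\in\mathbb H,\ |z|<1}\big(|L(z)|+|L'(z)|\big)(1-|z|^2)^{d/4-1}.$$

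*Then*

$$R(n,d)\ge(1-1/d)^2\,\frac{L(1/2)^2}{M^2}\,\big(1-Cd^2\sqrt n\,\rho\big).$$

*Proof.* Put $m=d/2$. Identify a measure on $[0,\infty)$ with the rotation-invariant measure on $\mathbb R^d$ under which $|\mu|^2/2$ has that law. Let $p$ be the signed density of $S=|X|^2/2$ induced by $\nu$. By (6), its Laplace transform is $\tilde p(s)=(1+s)^{-m}L(z)$, with $z=s/(1+s)$.

If $\operatorname{Re}s=\alpha>0$, then $z\in\mathbb H$ and $1-|z|^2=(1+2\alpha)/|1+s|^2$. Hence

$$\max\{|\tilde p(s)|,\ |\tilde p'(s)|/m\}\le\rho\,(1+2\alpha)^{1-m/2}|1+s|^{-2}.$$

Plancherel's identity, with $\alpha\downarrow0$, gives $\int u^2p(u)^2du\le m^2\rho^2$. Fourier inversion gives $|p(u)|\le\rho e^{\alpha u}(1+2\alpha)^{-m/2}$. For $u<m$, we choose $1+2\alpha=m/u$ to obtain

$$p(u)^2\le\rho^2e^{m-u}(u/m)^m.$$

Let $G_*$ be the mixture of the priors $\mathcal N(0,(v-1)I_d)$, where $v$ has density $v^{-2}$ on $[1,\infty)$. Under $G_*$, the statistic $S$ is $v$ times an independent Gamma$(m)$ variable. Its density is

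$$q(u)=\frac1{u^2\,\Gamma(m)}\int_0^ut^me^{-t}dt\ \ge\ \frac{u^{m-1}e^{-u}}{(m+1)\Gamma(m)}.$$

Stirling's formula gives $p(u)^2/q(u)\le C\rho^2\sqrt m\,u$ for $u<m$. It also gives $u^2q(u)\ge m^2q(m)\ge c$ for $u\ge m$. Therefore $\int p^2/q\le Cd^3\rho^2$.

Let $G_\pm$ consist of $(1-1/d)(2/M)\nu^\pm$, completed to a probability measure by a multiple of $G_*$. The multiple is the same for both signs and is at least $1/d$. The two marginal densities are radial, so their $\chi^2$ divergence is that of the laws of $S$. It is at most $4d\int p^2/q\le Cd^4\rho^2$. The total variation distance $\mathrm{TV}$ between the two laws of the sample is then at most $Cd^2\sqrt n\,\rho$.

Finally,

$$\|f_{G_+}-f_{G_-}\|\ge|\langle f_{G_+}-f_{G_-},\varphi\rangle|=2(1-1/d)|L(1/2)|/M.$$

The lemma follows from Le Cam's bound $R\ge\frac14\|f_{G_+}-f_{G_-}\|^2(1-\mathrm{TV})$. □

***Proof of Theorem 2.4.*** Two point priors at distance $n^{-1/2}$ show that $R(n,d)\ge c/n$. This suffices if $d<8$ or $\log n>d$. Otherwise take $N=\lceil C_1\log(nd)\rceil$, $t=8\sqrt{N/d}$, and

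$$L(z)=\frac{z^2}{(1+z)^3}\Big(\frac z{z+t}\Big)^{N+1}.$$

On $\overline{\mathbb H}$ we have $|z+t|\ge\max(|z|,t)$, and hence

$$|L(z)|+|L'(z)|\le\frac{C(1+Nt)}{1+|z|}\Big|\frac z{z+t}\Big|^N.$$

By (9), $L$ is the transform of a signed measure with variation at most $M=C(1+Nt)$. Its mass is $L(0)=0$, and $L(1/2)\ge ce^{-4Nt}$.

If $|z|\le t/e$, then $|z/(z+t)|^N\le e^{-N}$. If $t/e<|z|<1$, then $(1-|z|^2)^{d/4-1}\le e^{-dt^2/(8e^2)}\le e^{-N}$. So $\rho\le CN^{3/2}e^{-N}$, and for a large absolute constant $C_1$ the last factor in Lemma A.1 is at least $1/2$. Since $Nt=8N^{3/2}/\sqrt d\le C(\Lambda+1)$, the theorem follows. □

***Proof of Proposition 2.5.*** We use classical potential theory as in Armitage and Gardiner [2001]. For $\zeta=\sinh(x+iy)$ with $x>0$ and $|y|<\pi/2$,

$$1-|\zeta|^2=\cos^2y-\sinh^2x\le(1-\sinh^2x)\cos y\le\tfrac54e^{-x}\cos y=\tfrac54\operatorname{Re}J(\zeta).$$

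The last inequality holds because $e^x(1-\sinh^2x)$ has maximum $1.24\ldots$, attained at $e^{2x}=1+2/\sqrt3$. So admissible majorants exist.

The lower semicontinuous regularization of their infimum is superharmonic. It is again a majorant, because the obstacle is continuous. Thus $V$ exists and $V\le\frac54\operatorname{Re}J$. Poisson modification shows that $V$ is harmonic where $|\zeta|>1$.

By the Riesz representation, $V$ is the sum of a multiple of $\operatorname{Re}\zeta$, a Poisson integral and a Green potential. The bound by $\frac54\operatorname{Re}J$ removes the first term and confines the boundary measure to $[-i,i]$. Hence there is a measure $\Omega$ on the closed half-disc $\{w\in\overline{\mathbb H}:|w|\le1\}$ with

$$V(\zeta)=\int g(\zeta,w)\,d\Omega(w),\qquad g(\zeta,w)=\frac1{2\operatorname{Re}w}\log\Big|\frac{\zeta+\bar w}{\zeta-w}\Big|.\tag{13}$$

When $\operatorname{Re}w=0$, we give $g$ its limiting value $\operatorname{Re}\zeta/|\zeta-w|^2$. As $x\to\infty$, $xg(x,w)\to1$ uniformly on the half-disc. So $\Omega$ is finite, $\kappa$ is its total mass, and $\kappa\le\frac54\lim xJ(x)=5/8$.

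The map $\zeta\mapsto\zeta-1/(4\zeta)$ takes $\{\zeta\in\mathbb H:|\zeta|>1/2\}$ conformally onto $\mathbb H$. It takes the semicircle onto $[-i,i]$. After this change of variable, $V$ dominates the Poisson integral of the boundary values $(1-|\zeta|^2)_+$. Therefore

$$\kappa\ge\frac1\pi\Big\{\frac34\cdot2+2\int_{1/2}^1(1-y^2)\Big(1-\frac1{4y^2}\Big)dy\Big\}=\frac5{3\pi}.$$

We turn to $A$, which is clearly nonincreasing. Dilation gives $|A(t\sigma)-A(\sigma)|\le\|\gamma(t\,\cdot)-\gamma\|_\infty$, so it is continuous. The Hahn–Banach theorem in $C_0(\mathbb R)$ gives

$$A(\sigma)=\max\Big\{\int\gamma\,d\xi:\ \xi\text{ an even signed measure},\ |\xi|(\mathbb R)\le1,\ \hat\xi=0\text{ on }(-\sigma,\sigma)\Big\}.\tag{14}$$

Such a measure has mass zero and $|\gamma-1/2|\le1/2$, so $A\le1/2$. If $h\in\mathcal H_\sigma$ and $\|\gamma-h\|_\infty\le1$, then Bernstein's inequality gives $\|h'\|_\infty\le2\sigma$. Comparing the points $0$ and $r$ gives $2\|\gamma-h\|_\infty\ge1-\gamma(r)-2\sigma r$. Taking $r=\sigma^{-1/2}$ proves that $A(0+)=1/2$.

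Finally, $\gamma(r)=\pi^{-1/2}\int e^{-\omega^2}\cos(\omega r)\,d\omega$. Smooth truncation gives $A(\sigma)\le\pi^{-1/2}\int_{|\omega|>\sigma}e^{-\omega^2}d\omega$. In (14), take $\xi$ to be $\cos((\sigma+t)r)$ times the probability density with characteristic function $(1-|\omega|/t)_+$. This gives $A(\sigma)\ge\pi^{-1/2}te^{-(\sigma+2t)^2}$. The choice $t=1/\sigma$ completes the proof. □

The next lemma makes precise the claim that frequencies below $\sigma$ are visible.

**Lemma A.2.** *Let $n$, $d$ and $\sigma$ be as in Theorem 2.6. Fix an integer $j_0$ and $h\in\mathcal H_\sigma$. Then*

$$\int\gamma(|\Pi\mu-\theta|)\,h(|\mu-\Pi\mu|)\,d(G-G')(\mu)\longrightarrow0,$$

*uniformly over orthogonal projections $\Pi$ of rank at most $j_0$, points $\theta$ in the range of $\Pi$, and priors with $D(F_G,F_{G'})\le2\eta$.*

*Proof.* Take any sequence of such choices. Constants in this proof may depend on $j_0$. Let $\nu_d$ be the image of $\gamma(|\Pi\mu-\theta|)\,d(G-G')(\mu)$ under $\mu\mapsto r=|\mu-\Pi\mu|$. Its variation is at most $2$. Put $L_d(z)=\int e^{-zr^2/2}d\nu_d(r)$.

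Let $j$ be the rank of $\Pi$, and put $m=(d-j)/2$, $S=|X-\Pi X|^2/2$ and

$$Y(u)=(\mathbb E_G-\mathbb E_{G'})\big[e^{-|\Pi X-\theta|^2/2}\,1\{S\le u\}\big].$$

Applying (6) in the range and in the kernel of $\Pi$ gives, for $s\in\mathbb H$,

$$L_d\Big(\frac s{1+s}\Big)=2^{j/2}(1+s)^m\,s\int_0^\infty e^{-su}Y(u)\,du.$$

The random variable defining $Y(u)$ is an average of indicators of members of $\mathcal B$ contained in $\{S\le u\}$. Under either prior, that event has probability at most $e^{tu}(1+t)^{-m}$ for every $t\ge0$. The assumption on $D$ therefore gives

$$|Y(u)|\le4\eta\,e^{tu/2}(1+t)^{-m/2}.$$

With $\alpha=\operatorname{Re}s$, choose $t=2\alpha d/(d+1)$. Then

$$\Big|L_d\Big(\frac s{1+s}\Big)\Big|\le Cd\eta\,\frac{|s|}\alpha\Big(\frac{|1+s|^2}{1+2\alpha}\Big)^{m/2}\le\frac{Cd\eta}\alpha\,e^{(d+2)|s|^2/4}.$$

For $s=1/d+\xi$ with $\xi\in\mathbb H$, we have $|s|^2\le(1+1/d)|\xi|^2+2/d$. So the last bound is at most $C'd^2\eta\,e^{(d+5)|\xi|^2/4}$.

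Define $b$ and $\delta_d$ by $2e^{-b}=C'd^2\eta$ and $\delta_d^2=4b/(d+5)$. Then $b\sim\frac12\log n$, $\delta_d\to0$ and $\kappa b\delta_d\to a:=\sigma^2/2$. With $s=1/d+\delta_d\zeta$, the function

$$\zeta\mapsto-\frac1b\log\Big|\frac12L_d\Big(\frac s{1+s}\Big)\Big|$$

is nonnegative and at least $1-|\zeta|^2$ on $\mathbb H$. It is either superharmonic or identically infinite, so it dominates $V$. Fixing $s>0$ and using $V(x)\sim\kappa/x$, we conclude that

$$\limsup_d|L_d(z)|\le2e^{a-a/z}\qquad(0<z<1).$$

Let $\nu$ be any subsequential vague limit of $\nu_d$ on $[0,\infty)$, and put $\hat\nu(\omega)=\int\cos(\omega r)\,d\nu(r)$. The same bound holds for

$$\int e^{-zr^2/2}d\nu(r)=\frac1{\sqrt{\pi z}}\int_0^\infty e^{-t/z}\,\frac{\hat\nu(\sqrt{2t})}{\sqrt t}\,dt.$$

The part of the last integral over $t>a$ is $O(e^{-a/z})$ as $z\downarrow0$. Hence the function

$$w\mapsto\int_0^ae^{w(a-t)}\,\hat\nu(\sqrt{2t})\,t^{-1/2}\,dt,$$

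which is entire of exponential type, is bounded on the positive axis. It is also bounded on the closed left half-plane. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is bounded, and so constant. Letting $w\to-\infty$ shows that it is zero.

Thus $\hat\nu=0$ on $[0,\sigma]$, and $\int h\,d\nu=0$. Since $h$ vanishes at infinity and the limit $\nu$ was arbitrary, $\int h\,d\nu_d\to0$. □

***Proof of Theorem 2.6.*** *Upper bound.* The squared objective in (5) is strongly convex. Its supremum can be restricted to finitely supported priors with rational atoms and weights. So $\hat f_{\mathcal C}$ is unique and measurable. Since $\mathcal E$ is convex and weakly compact, the minimax theorem gives

$$\sup_{g\in\mathcal C}\|\hat f_{\mathcal C}-g\|^2=\sup_U\mathbb E\|U-\mathbb EU\|^2,\tag{15}$$

where $U$ ranges over random elements of $\mathcal C$ taking finitely many values.

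Fix $h\in\mathcal H_\sigma$ and an integer $\ell\ge2$. Take any $f_{G_1},\dots,f_{G_\ell}\in\mathcal C$. Sampling from $G_i$ shows that $f_{G_i}$ is within $\ell^{-1/2}$ of an average of $\ell$ functions $\varphi_\theta$. Let $\Pi$ be the projection onto the span of these $\ell^2$ points $\theta$. Let $\mathcal M$ be the closed span of $\{\varphi_\theta:\Pi\theta=\theta\}$.

By (3), the orthogonal projection of $\varphi_\mu$ onto $\mathcal M$ is $\gamma(|\mu-\Pi\mu|)\varphi_{\Pi\mu}$. It follows that

$$q_i=\int h(|\mu-\Pi\mu|)\,\varphi_{\Pi\mu}\,dG_i(\mu)\quad\text{satisfies}\quad\|f_{G_i}-q_i\|\le r:=\ell^{-1/2}+\|\gamma-h\|_\infty.$$

By Lemma A.2,

$$\|q_i-q_1\|^2\le2\|h\|_\infty\sup_{\Pi\theta=\theta}|\langle q_i-q_1,\varphi_\theta\rangle|=o(1),$$

uniformly in the data and in the chosen elements. So any $\ell$ elements of $\mathcal C$ lie in a ball of radius $r+o(1)$.

Apply this to $\ell$ independent copies of $U$. Their empirical variance is at most $(r+o(1))^2$, and its expectation is $(1-1/\ell)\mathbb E\|U-\mathbb EU\|^2$. By (8) and (15), the worst-case risk of $\hat f_{\mathcal C}$ is at most $r^2/(1-1/\ell)+o(1)$. Letting $\ell\to\infty$ and optimizing over $h$ gives the upper bound $A(\sigma)^2$.

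*Lower bound.* We take a nearly optimal measure in (14) and perturb it slightly, so that Lemma A.1 applies.

*Step 1: a smooth measure with a spectral gap.* Fix $\epsilon_0>0$. There is a real even function $v$ with

$$\|v\|_1\le1,\qquad\int\gamma v\ge A(\sigma)-\epsilon_0,\qquad\hat v\in C_c^\infty(\{|\omega|>\sigma\}).$$

To obtain it, take the maximizer $\xi$ in (14) for a bandwidth slightly above $\sigma$. Take an even function $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and $\hat\chi\in C_c^\infty$. For small $t$, convolve $\xi$ with the probability density proportional to $\chi(\cdot/t)$, and multiply the result by $\chi(t\,\cdot)$.

Choose $\beta>1/2$ so close to $1/2$ that $\hat v$ is supported in $\{\omega^2>2a\}$, where $a=2\kappa(\beta\tau)^{3/2}$. This is possible because $2a=\sigma^2$ at $\beta=1/2$. Then

$$L(z):=\int e^{-zr^2/2}v(r)\,dr=\frac1{\sqrt{2\pi z}}\int\hat v(\omega)e^{-\omega^2/(2z)}d\omega=e^{-a/z}L_0(z),$$

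where $L_0(z)=z^{-1/2}\int_0^\infty u(t)e^{-t/z}dt$ for some $u\in C_c^\infty(0,\infty)$. From here on, constants may depend on everything except $n$ and $d$. Integration by parts gives

$$|L_0(z)|\le C\min(1,|z|^2),\qquad|L_0'(z)|\le C\qquad(z\in\overline{\mathbb H}\setminus\{0\}).\tag{16}$$

*Step 2: discretizing the obstacle problem.* Choose $\epsilon>0$ with $\beta(1-4\epsilon)>1/2$. There are finitely many points $w_j\in\mathbb H$ and positive weights $m_j$, symmetric under conjugation and with $\sum m_j=\kappa$, such that

$$\sum_jm_j\,g(\zeta,w_j)\ge1-|\zeta|^2-\epsilon\qquad(\operatorname{Re}\zeta\ge\epsilon).$$

To see this, note that $V$ is symmetric, so we may take $\Omega$ in (13) to be symmetric. Approximate $\Omega$ weakly by discrete measures of the stated kind. Since $g\ge0$, only the compact set where $|\zeta|\le1$ and $\operatorname{Re}\zeta\ge\epsilon$ matters. If the inequality failed along the approximating sequence, the points of failure would have a limit point $\zeta$. Every truncation $\min(g,M)$ is jointly continuous, so we would get $V(\zeta)\le1-|\zeta|^2-\epsilon$. This is impossible.

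Replacing $\zeta$ by $\zeta+\epsilon$, and again using $g\ge0$ when $|\zeta|>1$, we obtain

$$\sum_jm_j\,g(\zeta+\epsilon,w_j)\ge1-4\epsilon-|\zeta|^2\qquad(\zeta\in\overline{\mathbb H}).\tag{17}$$

*Step 3: replacing $e^{-a/z}$ by a rational function.* Put $b=\beta\log n$, $\delta_d^2=b/(d/4-1)$ and $N_j=\lceil bm_j/(2\operatorname{Re}w_j)\rceil$. Define

$$Q_d(z)=\prod_j\Big(\frac{z+\delta_d(\epsilon-w_j)}{z+\delta_d(\epsilon+\bar w_j)}\Big)^{N_j+1},$$

and let $Q_d^-$ be the same product with exponents $N_j$. Each factor has modulus at most one on $\overline{\mathbb H}$, and $Q_d$ is real on the positive axis. By (17),

$$|Q_d^-(z)|\le\exp\{-(1-4\epsilon)b+(d/4-1)|z|^2\}.\tag{18}$$

We have $\delta_d\to0$ and $\sum_j2(N_j+1)\delta_d\operatorname{Re}w_j\to a$. So $Q_d\to e^{-a/z}$ locally uniformly on $\mathbb C\setminus\{0\}$, and the derivatives converge as well. On $\overline{\mathbb H}$, each denominator has modulus at least $c|z|$, because $\operatorname{Re}(\epsilon+\bar w_j)>0$. Differentiating the product gives the first bound below, and integrating it from infinity gives the second:

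$$|Q_d'(z)|\le C|Q_d^-(z)|/|z|^2,\qquad|Q_d(z)-1|\le C/|z|.\tag{19}$$

Set $L_d=L_0Q_d$. By (16) and (19), the function $L_d-L=L_0\,(Q_d-e^{-a/z})$ and its derivative are bounded by $C/(1+|z|)$. Both tend to zero pointwise away from the origin. By (9) and dominated convergence, $L_d-L$ is the Laplace transform of a function whose $L_1$ norm tends to zero.

Hence $L_d$ is the transform of a signed measure of variation at most $1+o(1)$. Its mass is $L_d(0+)=0$, and $L_d(1/2)\to\int\gamma v$. Finally, (16) and (19) give $|L_d|+|L_d'|\le C|Q_d^-|$. By (18), the quantity $\rho$ in Lemma A.1 is at most $Cn^{-\beta(1-4\epsilon)}$, so $d^2\sqrt n\,\rho\to0$. The lemma yields

$$\liminf R(n,d)\ge(A(\sigma)-\epsilon_0)_+^2.$$

Letting $\epsilon_0\downarrow0$ completes the proof. □
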